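# A Characterization of the Correctness of the Floodsub Protocol under Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

Floodsub is a peer-to-peer publish/subscribe protocol in which a peer passes each new message, once, to its subscribing neighbors. Kumar and Manolios proved that it refines a broadcast specification. To accommodate churn, their specification lets a message reach an arbitrary set of peers. We strengthen it so that a message must reach every peer that stays subscribed while the message is in flight, and we determine when Floodsub meets this requirement under unbounded churn.

We assume that neighbor tables are accurate, that peers leave only with nothing pending, and that the network stays connected. We also assume that, at each forwarding step, the forwarder and the topic's subscribers induce a connected subgraph. On a fixed graph, Floodsub is then correct exactly when the graph has no induced house, hole or domino. If newcomers choose their links within a class of graphs closed under renaming and connected induced subgraphs, it is correct exactly when every graph in the class is distance-hereditary. For any class closed under connected induced subgraphs, eventual delivery under fair forwarding is equivalent to the existence of a potential function. These results rest on a refinement theorem that contains the earlier one as a special case. The proofs are not mechanized.

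## 1 Introduction

In a peer-to-peer (P2P) publish/subscribe (*pubsub*) system, peers publish messages on topics, and an overlay network carries each message to the subscribers of its topic. Peers join, leave, subscribe and unsubscribe while this happens. We call all four kinds of event *churn*. Floodsub is a basic protocol for this task: a peer that receives a message for the first time forwards it to its subscribing neighbors.

Kumar and Manolios [10] modeled Floodsub as a transition system, Floodnet, and proved in ACL2s that it is a simulation refinement of a specification, Broadcastnet. The intended step of Broadcastnet, `broadcast`, gives a message to all subscribers at once. Floodnet cannot always match this step under churn, so they added a second one, `broadcast-partial`, which gives a message to any set of peers. Their theorem therefore does not promise that a subscriber receives anything. A protocol that never sends a message to another peer satisfies it too. They observe that `broadcast` should suffice in static networks that are connected in each topic, and leave the proof to future work.

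What does Floodsub guarantee when churn does not stop? Connectivity alone is not enough. On a cycle of five peers, one subscription and one unsubscription can make a permanent subscriber miss a message, although the subscribers are connected at all times (Section 3). On other graphs no amount of churn has this effect. We find the boundary between the two cases.

Our specification, *Windownet*, records who subscribes between the publication of a message and the end of its flooding. A peer that subscribes throughout this window must get the message. A peer that never subscribes during it, other than the origin, must not.

We make the following contributions.

1. A refinement theorem for Windownet, together with eventual delivery under fair forwarding, for any flooding protocol that admits certain rank functions. The delivery requirement can be imposed on any set of peers. For the empty set no ranks are needed, and we recover the theorem of [10].
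2. A necessary and sufficient condition for eventual delivery by Floodsub, on any class of overlays closed under connected induced subgraphs.
3. Two explicit classifications. Floodsub refines Windownet on a fixed graph exactly when the graph is house-hole-domino-free. It does so on a class that is also closed under renaming exactly when the class is distance-hereditary. In each case, if refinement fails, then a run with only two forwarding steps loses a message.
4. A proof of the static case left open in [10], strengthened to a stuttering bisimulation. We also show that every finite run of Windownet from the empty state, with no message published twice, occurs in Floodnet on a tree with hidden helper peers.

Items 2–4 assume accurate neighbor tables, a connected network, and topic connectivity at forwarding steps, as made precise in Section 2.3. As in [10], forwarding is atomic and a peer with pending messages cannot leave.

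**Paper Outline.** Section 2 defines the models. Section 3 states the theorems, and Section 4 proves them. Section 5 compares them with earlier work, and Section 6 concludes.

## 2 Model Descriptions

We use the transition systems of [10], reading their lists as sets. Peers are natural numbers. A message $m$ has a payload, a topic $\mathrm{tp}(m)$ and an origin $\mathrm{or}(m)$.

### 2.1 Broadcastnet

A state has a finite set $V$ of present peers. Each $p\in V$ has finite sets $\mathrm{pubs}(p)$ and $\mathrm{subs}(p)$ of topics, and a finite set $\mathrm{seen}(p)$ of messages. Let $S(t)$ be the set of present subscribers of $t$. The *audience* of $m$ is
$$\mathrm{aud}(m)=S(\mathrm{tp}(m))\cup(\{\mathrm{or}(m)\}\cap V).$$

The steps are as follows.

- `skip` changes nothing.
- The *churn steps* are `subscribe` and `unsubscribe`, which change the subscriptions of one peer, and `join` and `leave`, which add or remove one peer. A joining peer has arbitrary pubs and subs and has seen nothing.
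- `broadcast`$(m)$ requires that no peer has seen $m$, that the origin is present, and that $\mathrm{tp}(m)\in\mathrm{pubs}(\mathrm{or}(m))$. It adds $m$ to the seen set of each peer in $\mathrm{aud}(m)$.
- `broadcast-partial`$(m,R)$ requires that no peer has seen $m$ and that $\emptyset\ne R\subseteq V$. It adds $m$ to the seen set of each peer in $R$.

### 2.2 Windownet

Fix a set $\Pi$ of *protected* peers. A state of Windownet$(\Pi)$ consists of a Broadcastnet state $b$, a finite set $F$ of messages that no peer in $b$ has seen, and, for each $m\in F$, sets
$$\mathrm{must}(m)\subseteq\mathrm{aud}(m),\qquad S(\mathrm{tp}(m))\subseteq\mathrm{may}(m)\subseteq V.$$
Its label is $(b,F)$. Besides `skip`, there are three kinds of step.

- `publish`$(m)$ requires $m\notin F$ and the precondition of `broadcast`$(m)$. It adds $m$ to $F$ and sets $\mathrm{must}(m)=\mathrm{may}(m)=\mathrm{aud}(m)$.
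- A churn step acts on $b$ as in Broadcastnet. With primes denoting the new state, it then sets, for each $m\in F$,
$$\mathrm{must}'(m)=\mathrm{must}(m)\cap\mathrm{aud}'(m),\qquad \mathrm{may}'(m)=(\mathrm{may}(m)\cap V')\cup S'(\mathrm{tp}(m)).$$
- `deliver`$(m,R)$ requires $m\in F$, $\emptyset\neq R\subseteq V$ and
$$\mathrm{must}(m)\cap\Pi\ \subseteq\ R\cap\Pi\ \subseteq\ \mathrm{may}(m).$$
It removes $m$ from $F$ and adds $m$ to the seen set of each peer in $R$.

We write Windownet, without a parameter, when all peers are protected. In that case, if the audience of $m$ does not change between `publish` and `deliver`, then $R=\mathrm{aud}(m)$. Like Broadcastnet, Windownet makes no mention of links.

### 2.3 Floodnet

We first isolate the part of Floodnet that does not depend on neighbor tables. A state of a *relay system* is a Broadcastnet state together with a finite set $\mathrm{pending}(p)$ of messages for each peer, and possibly other data.

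A peer *holds* $m$ if $m$ is pending there. It *knows* $m$ if it holds or has seen $m$. A message is *in flight* if some peer holds it. Apart from its effect on the other data, each step of a relay system has one of the following forms.

- A `skip` or a churn step. A peer joins with nothing pending and may leave only with nothing pending.
- `produce`$(m)$, where no peer knows $m$, the origin is present, and $\mathrm{tp}(m)\in\mathrm{pubs}(\mathrm{or}(m))$. The origin becomes a holder of $m$.
- `forward`$(p,m,X)$, where $p$ holds $m$ and $X\subseteq V$. The message moves from $\mathrm{pending}(p)$ to $\mathrm{seen}(p)$, and each peer of $X$ that did not know $m$ becomes a holder.

The Floodnet of [10] is a relay system. Its other data are the `nsubs` tables, and $X$ consists of the present peers that $p$ lists under $\mathrm{tp}(m)$.

To discuss topology we make the links explicit. Graphs are finite, simple and nonempty, and their vertices are peers. We write $N(p)$ for the neighbors of $p$ and $N[p]=N(p)\cup\{p\}$, and we use the same notation for sets of vertices.

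A *policy* is a family $\mathcal G$ of connected graphs that is closed under taking connected induced subgraphs. This closure says that the policy never forbids a departure that leaves the network connected.

**Definition.** Floodnet$(\mathcal G)$ is the relay system whose other data is a link graph $G\in\mathcal G$ on $V$. A join adds a vertex with any links that keep the graph in $\mathcal G$. A leave deletes a vertex, again staying in $\mathcal G$. No other step changes $G$. Any holder $p$ of a message on topic $t$ may forward it, with $X=N(p)\cap S(t)$, provided that
$$G[S(t)\cup\{p\}]\text{ is connected.}\tag{C}$$

Condition (C) is an assumption on the environment, and it is imposed only at forwarding steps. Publishers need not subscribe, and a peer may unsubscribe while holding a message.

Our counterexamples satisfy a stronger condition. A run is *tidy* if, in every state, each nonempty $S(t)$ induces a connected graph and every holder subscribes to the topic of the message it holds.

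The rule $X=N(p)\cap S(t)$ says that neighbor tables are accurate. This follows the description of the protocol in [10], which does not print the functions that update the tables. The code printed there differs from Floodnet$(\mathcal G)$ in two further respects. It lets only the first holder of a message forward it, and it leaves table entries behind after a departure, which matters only if an identifier is reused. Theorem 1 covers that code as it stands. The counterexamples in Theorems 3 and 4 have at most one holder at a time and reuse no identifier, so neither difference affects them.

## 3 Correctness and the Refinement Theorem

Let $F_s$ be the set of messages in flight in a relay state $s$. The commitment map $\mathrm{f2b}$ of [10] keeps the peers and their pubs and subs, and replaces each $\mathrm{seen}(p)$ by $\mathrm{seen}(p)\setminus F_s$. We label $s$ by $(\mathrm{f2b}(s),F_s)$.

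A relay system *refines* Windownet$(\Pi)$ if there is a relation $B$ between their states that meets the three obligations used in [10], following [11].

- **WFS1.** Every state $s$ is related to some state $r(s)$.
- **WFS2.** Related states have equal labels.
- **WFS3.** If $s\,B\,w$ and $s$ steps to $u$, then $w$ steps to some $v$ with $u\,B\,v$.

An infinite run is *fair* if every peer that holds a message later forwards it. A run *serves* $d$ if the following holds for every message $m$ produced in it: if $d$ subscribes to $\mathrm{tp}(m)$ from the production of $m$ onward, then $d$ eventually sees $m$.

A run *loses* $m$ at $d$ if $d$ subscribes to $\mathrm{tp}(m)$ from the production of $m$ to the end of its flight, and does not know $m$ at that point. For example, take the cycle $p,q,a,d,b,p$ and the following tidy run.

| Step | Subscribers afterwards | Holders of $m$ | Have seen $m$ |
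|---|---|---|---|
| $p$ produces $m$ | $p,q,a,d$ | $p$ | none |
| $p$ forwards | $p,q,a,d$ | $q$ | $p$ |
| $b$ subscribes | $p,q,a,d,b$ | $q$ | $p$ |
| $a$ unsubscribes | $p,q,d,b$ | $q$ | $p$ |
| $q$ forwards | $p,q,d,b$ | none | $p,q$ |

This run loses $m$ at $d$. Broadcastnet accepts it, through `broadcast-partial`$(m,\{p,q\})$, and Windownet rejects it. The cause is that the route to $d$ first led from $p$ to $q$ and later led from $q$ to $p$. A rank rules this out.

**Definition.** A *rank for $d$* in a relay system assigns an ordinal $\rho^d_s(p)$ to each state $s$ in which $d$ is present and each peer $p$ of $s$, subject to three conditions.

- **(R1)** A step does not change $\rho^d(p)$ if $p$ and $d$ are present both before and after it.
- **(R2)** In a step `forward`$(p,m,X)$ with $p\ne d$ and $d\in S(\mathrm{tp}(m))$, some $q\in X$ has $\rho^d(q)<\rho^d(p)$.
- **(R3)** In a step `forward`$(p,m,X)$, if $d\in X$ then $d\in S(\mathrm{tp}(m))$.

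**Theorem 1 (Refinement).** *Suppose a relay system has a rank for every $d\in\Pi$. Then it refines Windownet$(\Pi)$, and every fair run serves every $d\in\Pi$. Moreover, each step of Windownet$(\Pi)$ induces a step of Broadcastnet on the component $b$.*

For $\Pi=\emptyset$ the hypothesis is empty, and the conclusion says that $\mathrm{f2b}$ maps Floodnet steps to Broadcastnet steps. This is the theorem of [10].

Theorem 1 also applies to protocols that forward to a changing subset of the subscribers. Suppose, for instance, that $X$ contains only subscribers, and always includes the nearest subscriber on each side of $p$ in the order of identifiers, where one exists. Then $|p-d|$ is a rank, however the rest of $X$ is chosen.

When do ranks exist for Floodsub? Write $p\to_{G,d}q$ if $G$ has an induced path from $p$ to $d$ whose second vertex is $q$.

**Definition.** A *potential for $d$* in a policy $\mathcal G$ assigns an ordinal $\varphi(G,p)$ to each $G\in\mathcal G$ containing $d$ and each vertex $p$ of $G$, subject to two conditions.

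- **(P1)** $\varphi(G-x,p)=\varphi(G,p)$ whenever $x\notin\{p,d\}$ and $G-x$ is connected.
- **(P2)** $\varphi(G,q)<\varphi(G,p)$ whenever $p\to_{G,d}q$.

**Theorem 2 (Arbitrary policies).** *For a policy $\mathcal G$ and a peer $d$, the following are equivalent.*

1. *There is a potential for $d$ in $\mathcal G$.*
2. *Every fair run of Floodnet$(\mathcal G)$ serves $d$.*
3. *Every fair tidy run of Floodnet$(\mathcal G)$ serves $d$.*

*If every $d\in\Pi$ has a potential, then Floodnet$(\mathcal G)$ refines Windownet$(\Pi)$.*

For two natural kinds of policy, the condition becomes explicit and is also necessary for refinement.

The first kind fixes a connected graph $H$ of possible links. Let $\mathcal G_H$ consist of its connected induced subgraphs. Call $d$ *exposed* if there is an edge $pq$ such that $d\notin N[p]\cup N[q]$ and the component of $d$ in $H-(N[p]\cup N[q])$ has a neighbor in each of $N(p)\setminus N[q]$ and $N(q)\setminus N[p]$.

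A *hole* is an induced cycle with at least five vertices. The *house* consists of a 4-cycle and a triangle that share an edge. The *domino* consists of two 4-cycles that share an edge. A graph is *HHD-free* if it contains none of these as an induced subgraph.

**Theorem 3 (Fixed graphs).** *For a connected graph $H$ and $\Pi\subseteq V(H)$, the following are equivalent.*

1. *No peer of $\Pi$ is exposed.*
2. *Floodnet$(\mathcal G_H)$ refines Windownet$(\Pi)$.*
3. *Every fair run of Floodnet$(\mathcal G_H)$ serves every peer of $\Pi$.*

*For $\Pi=V(H)$, these hold exactly when $H$ is HHD-free. If $d$ is exposed, then a tidy run with two forwarding steps, and no joins or leaves, loses a message at $d$. The exposed peers can be listed in time $O(|E(H)|^2)$.*

The second kind of policy constrains only the shape of the network. A policy is *anonymous* if it is closed under renaming peers. A connected graph is *distance-hereditary* if each of its induced paths is a shortest path [5].

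**Theorem 4 (Anonymous policies).** *For an anonymous policy $\mathcal G$, the following are equivalent.*

1. *Every graph in $\mathcal G$ is distance-hereditary.*
2. *Floodnet$(\mathcal G)$ refines Windownet.*
3. *Every fair run of Floodnet$(\mathcal G)$ serves every peer.*

*If these fail, then a tidy run with two forwarding steps, whose only churn steps are joins and leaves, loses a message.*

The two boundaries differ. The *gem* is a four-vertex path together with a vertex adjacent to all four. It is HHD-free but not distance-hereditary. So Floodsub is correct on a fixed gem, but on no anonymous policy that contains one.

Next we recover the atomic `broadcast` step, on every graph.

**Theorem 5 (Atomic broadcast).** *Let $\mathcal G$ be any policy.*

1. *Suppose a message $m$ is produced in a run of Floodnet$(\mathcal G)$ and its flight ends. Suppose that in between no peer becomes a subscriber of $\mathrm{tp}(m)$, no peer unsubscribes from it, and the origin does not leave. Other peers may leave. Then $\mathrm{f2b}$ maps the step that ends the flight to* `broadcast`$(m)$.
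2. *Remove all churn steps, and start in a state with nothing in flight. Suppose (C) holds for every topic $t$ and every peer $p$ that publishes on or subscribes to $t$. Then, observing only $\mathrm{f2b}$, the reachable part of Floodnet$(\mathcal G)$ is stuttering bisimilar to Broadcastnet restricted to* `skip` *and* `broadcast`.

Finally, could we have used a stronger specification? The last theorem shows that, for finite runs, the freedom Windownet leaves is needed as soon as the network may contain unobserved peers.

**Theorem 6 (Tightness).** *Take a finite run of Windownet that starts with no peers and publishes no message twice. There is a run of Floodnet on the policy of all trees, with additional helper peers, whose labels become those of the given run, up to repetition, when the helpers are deleted.*

## 4 Proof Organization

The proofs have four stages. We first construct the simulation from a rank. We then show that potentials are both sufficient and necessary for delivery. Next we decide when potentials exist for the two kinds of policy. The last stage treats atomic broadcast and tightness.

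### 4.1 From ranks to refinement

**Proof of Theorem 1.** On the component $b$, a `publish` step is a `skip`, a `deliver` step is a `broadcast-partial`, and churn steps are unchanged. This proves the last assertion.

Let $K_s(m)$ be the set of peers that know $m$ in $s$. Say that $m$ *covers* $d$ if the least value of $\rho^d_s$ on $K_s(m)$ is attained by a holder of $m$. Define $s\,B\,w$ to mean that the labels agree and, for each $m\in F_s$:

- **(I1)** if $d\in\mathrm{must}(m)\cap\Pi$ does not know $m$, then $d\neq\mathrm{or}(m)$ and $m$ covers $d$;
- **(I2)** $K_s(m)\cap\Pi\subseteq\mathrm{may}(m)$.

WFS2 holds by definition. For WFS1, let $r(s)$ have the label of $s$, with $\mathrm{must}(m)=\emptyset$ and $\mathrm{may}(m)=V$ for each $m\in F_s$. Thus delivery obligations concern the messages produced from $s$ onward.

For WFS3, let $s\,B\,w$ and let $s$ step to $u$. By (R1), the step changes no rank of a surviving peer for a surviving target. So a `skip` is matched by `skip`, and a step that produces or forwards $m$ preserves (I1) and (I2) for all other messages. There are three cases left.

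*Produce.* No peer knew $m$, so `publish`$(m)$ is enabled in $w$ and gives the label of $u$. The origin is the only peer that knows $m$, and it is a holder. Hence (I1) and (I2) hold.

*Churn.* Holders cannot leave and newcomers know nothing. So $F_u=F_s$, and the same churn step from $w$ gives the label of $u$. Each $K(m)$ loses at most the departing peer, and each set of holders is unchanged. A peer in $\mathrm{must}'(m)$ was in $\mathrm{must}(m)$ and has not left. If it knew $m$, it still does. Otherwise the same holder still attains the least rank. Hence (I1) is preserved. So is (I2), because $\mathrm{may}(m)$ also loses at most the departing peer.

*Forward.* Let the step be `forward`$(p,m,X)$, so that $K_u(m)=K_s(m)\cup X$. By (R3) and $S(\mathrm{tp}(m))\subseteq\mathrm{may}(m)$, the inclusion (I2) holds for $K_u(m)$.

Let $d\in\mathrm{must}(m)\cap\Pi$ with $d\notin K_u(m)$. Then $d\ne p$. By (I1), $d$ is not the origin, so $d$ is a subscriber. Also by (I1), some holder $h$ in $s$ has least rank on $K_s(m)$. Let $\mu$ be the least rank on $K_u(m)$.

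- If $\mu<\rho^d(h)$, then $\mu$ is attained in $X\setminus K_s(m)$, and every peer in this set is a holder in $u$.
- If $\mu=\rho^d(h)$, then $h\neq p$, because (R2) puts a peer of rank below $\rho^d(p)$ in $K_u(m)$. So $h$ is still a holder.

In both cases $m$ covers $d$ in $u$.

If $m$ is still in flight, the label has not changed, and we match the step by `skip`. Otherwise $m$ has no holder and covers nobody, so $\mathrm{must}(m)\cap\Pi\subseteq K_u(m)$. The set $K_u(m)$ contains $p$ and is exactly the set of peers that have seen $m$. Hence `deliver`$(m,K_u(m))$ is enabled and gives the label of $u$. This proves WFS3.

Now take a fair run in which $m$ is produced and $d\in\Pi$ subscribes to its topic from then on. In the matching run, $d$ stays in $\mathrm{must}(m)$ as long as $m$ is in flight. Suppose $d$ never knows $m$. Then the flight never ends, and $m$ covers $d$ in every state.

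The least rank on $K(m)$ never increases, since a holder attaining it still knows $m$ after the next step. By fairness that holder eventually forwards $m$, and by (R2) the least rank has then strictly decreased. This gives an infinite decreasing sequence of ordinals, which is impossible. So $d$ comes to know $m$, and by fairness it comes to have seen $m$. ∎

All our refutations of refinement use the following fact. It remains true if steps may be matched with stuttering.

**Lemma 7.** *If a run of a relay system loses a message at $d\in\Pi$, then no run of Windownet$(\Pi)$ has the same labels, even up to repetition.*

**Proof.** The message $m$ can enter $F$ only by `publish`, which puts $d$ in $\mathrm{must}(m)$. The labels show that $d$ remains a subscriber, so it stays in $\mathrm{must}(m)$. The message can leave $F$ only by `deliver`, which then adds $m$ to $\mathrm{seen}(d)$. This contradicts the label at the end of the flight. ∎

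### 4.2 Potentials

**Lemma 8.** *Let $G'$ be a connected induced subgraph of a connected graph $G$. One can pass from $G$ to $G'$, or back, one vertex at a time through connected induced subgraphs of $G$ that contain $G'$.*

**Proof.** Delete the vertices outside $G'$ in order of nonincreasing distance from $V(G')$. Each remaining vertex keeps a shortest path to $V(G')$. Reverse the sequence to go back. ∎

**Proof of Theorem 2.** Given a potential, put $\rho^d_s(p)=\varphi(G_s,p)$, where $G_s$ is the link graph of $s$. Then (P1) gives (R1), and (R3) holds by the definition of $X$.

For (R2), let $p\ne d$ forward on a topic $t$ to which $d$ subscribes. By (C), there is a shortest path from $p$ to $d$ within $G[S(t)\cup\{p\}]$. This path is induced in $G$, and its second vertex $q$ lies in $N(p)\cap S(t)=X$. By (P2), $q$ has smaller rank than $p$.

Theorem 1 now gives (1)⇒(2) and the final assertion. The implication (2)⇒(3) is immediate.

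For (3)⇒(1), consider the pairs $(G,p)$ with $G\in\mathcal G$ and $p,d\in V(G)$. Let $\sim$ be the equivalence relation generated by the identifications $(G,p)\sim(G-x,p)$ in (P1). Equivalent pairs have the same second component $p$. Their graphs are connected by a finite sequence of joins and leaves, within $\mathcal G$, of peers other than $p$ and $d$.

Draw an arc from the class of $(G,p)$ to the class of $(G,q)$ whenever $p\to_{G,d}q$. If there is no infinite directed walk, then well-founded recursion defines
$$\varphi(c)=\sup\{\varphi(c')+1: c\text{ has an arc to }c'\},$$
and this is a potential.

So suppose there is an infinite walk. It gives graphs $G_i$ and peers $p_i$, for $i\ge0$, with
$$p_i\to_{G_i,d}p_{i+1},\qquad (G_i,p_{i+1})\sim(G_{i+1},p_{i+1}).$$
No $p_i$ equals $d$, since $d$ has no outgoing arc. Let $P_i$ be an induced path $p_i,p_{i+1},\dots,d$ in $G_i$. Each $P_i$ belongs to $\mathcal G$, and Lemma 8 gives
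$$(P_i,p_{i+1})\sim(G_i,p_{i+1})\sim(G_{i+1},p_{i+1})\sim(P_{i+1},p_{i+1}).$$

We build a run with one topic, to which every present peer subscribes. Start with link graph $P_0$ and no messages, and let $p_0$ produce $m$. At stage $i$, the link graph is $P_i$ and $p_i$ is the only holder. It forwards $m$ to its only neighbor $p_{i+1}$.

If $p_{i+1}$ already knows $m$, the flight ends, and we skip forever. Otherwise $p_{i+1}$ is now the only holder. Joins and leaves of peers other than $p_{i+1}$ and $d$ then turn $P_i$ into $P_{i+1}$, and stage $i+1$ begins. These leaves are enabled because the departing peers hold nothing.

The run is fair and tidy, $d$ subscribes throughout, and $d$ never receives $m$. So (3) fails. ∎

### 4.3 The two classifications

The next lemma refines known facts about HHD-free graphs [7, 12] to a single target $d$. We give a direct proof.

**Lemma 9.** *Let $H$ be connected, let $d\in V(H)$, and write $\to$ for $\to_{H,d}$. The following are equivalent:*

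- *(a) $\to$ has a directed cycle;*
- *(b) $p\to q$ and $q\to p$ for some $p,q$;*
- *(c) $d$ is exposed.*

*Some vertex of $H$ is exposed if and only if $H$ is not HHD-free.*

**Proof.** The vertex $d$ has no outgoing arc, and a neighbor of $d$ has only the arc to $d$. So no directed cycle meets $N[d]$. Clearly (b) implies (a).

(a)⇒(b). Let $Z$ be the vertex set of a directed cycle, so that $d\notin N[Z]$. Choose an arc $p\to q$ of the cycle and an induced path $P=p,q,\dots,d$. Let $v$ be the last vertex of $P$ in $N[Z]$.

The successor of $v$ on $P$ lies outside $N[Z]$, so $v\notin Z$. In particular $v\notin\{p,q\}$, and since $P$ is induced, $v$ is not adjacent to $p$. But $v$ is adjacent to some vertex of $Z$. Hence the cycle has an arc $a\to b$ with $v$ adjacent to $a$ and not to $b$.

The path that begins $b,a,v$ and then follows $P$ to $d$ is induced, because the vertices after $v$ lie outside $N[Z]$. Thus $b\to a$.

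(b)⇔(c). Under either condition we have an edge $pq$ with $d\notin N[p]\cup N[q]$. Let $C$ be the component of $d$ in $H-(N[p]\cup N[q])$.

An induced path $p,q,q',\dots,d$ has $q'\in N(q)\setminus N[p]$, and all its later vertices lie in $C$. Conversely, suppose $q'\in N(q)\setminus N[p]$ has a neighbor in $C$. Then $p,q$, followed by a shortest path from $q'$ to $d$ in $H[C\cup\{q'\}]$, is an induced path. So $p\to q$ exactly when $C$ has a neighbor in $N(q)\setminus N[p]$. The same holds with $p$ and $q$ exchanged.

For the last assertion, let $d$ be exposed. Choose $p'\in N(p)\setminus N[q]$ and $q'\in N(q)\setminus N[p]$ with neighbors in $C$. Let $c_1,\dots,c_k$, with $k\ge1$, be a shortest path in $C$ from a neighbor of $p'$ to a neighbor of $q'$. The cycle
$$p,\ p',\ c_1,\dots,c_k,\ q',\ q$$
has no chord other than possibly $p'q'$. Without that chord it is a hole. With it, the cycle's vertices induce a house if $k=1$ and a domino if $k=2$, and $p',c_1,\dots,c_k,q'$ is a hole if $k\ge3$.

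Conversely, the vertices of any hole, house or domino can be named in this way. Then $p\to_{H,c_1}q$ and $q\to_{H,c_1}p$, so $c_1$ is exposed. ∎

**Proof of Theorem 3.** Suppose $d$ is not exposed. By Lemma 9, $\to_{H,d}$ is acyclic. Let $\varphi(G,p)$ be the length of a longest directed walk from $p$ under $\to_{H,d}$. This value does not depend on $G$, so (P1) holds. Every induced path of $G\in\mathcal G_H$ is induced in $H$, so (P2) holds. Theorem 2 gives (1)⇒(2) and (1)⇒(3).

Suppose $d$ is exposed. By Lemma 9 there are induced paths
$$P=p,q,\dots,d\qquad\text{and}\qquad Q=q,p,\dots,d.$$
Keep the link graph equal to $H$, and start with subscriber set $V(P)$. Let $p$ produce and forward $m$, which makes $q$ the only holder.

Using Lemma 8, change the subscriber set to $V(P)\cup V(Q)$ and then to $V(Q)$. It stays connected and contains $p$, $q$ and $d$ throughout. Now let $q$ forward. Its only subscribing neighbor is $p$, so the flight ends and $m$ is lost at $d$.

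This run is tidy. If $d\in\Pi$, it refutes (2) by Lemma 7, and its extension by skips refutes (3).

The HHD-free criterion is the last part of Lemma 9. To list the exposed peers, compute for each edge $pq$ the components of $H-(N[p]\cup N[q])$ and their neighbors. This takes linear time per edge. ∎

**Proof of Theorem 4.** Assume (1), and put $\varphi(G,p)=\mathrm{dist}_G(p,d)$. A shortest path in $G-x$ is induced in $G$, and hence is shortest in $G$. This gives (P1). An induced path to $d$ is shortest, so its second vertex is closer to $d$ than its first. This gives (P2). Theorem 2 yields (2) and (3).

Now suppose some $G\in\mathcal G$ is not distance-hereditary. Among its induced paths that are not shortest, choose $P=p,q,\dots,d$ with the fewest edges, say $\ell+1$. By minimality, $\mathrm{dist}_G(q,d)=\ell$. Since $P$ is induced and not shortest, $2\le\mathrm{dist}_G(p,d)\le\ell$.

Let $Q=p,p',\dots,d$ be a shortest path. Its vertices after $p$ are within distance $\ell-1$ of $d$, so $q\notin V(Q)$. Its vertices after $p'$ are within distance $\ell-2$ of $d$, so none of them is adjacent to $q$. Put $T=G[V(Q)\cup\{q\}]$.

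By Lemma 8, applied through $G$, there is a sequence
$$P=G_0,\ G_1,\ \dots,\ G_k=T$$
in $\mathcal G$ in which each step is a join or a leave of a peer other than $p,q,d$. We claim that such steps lead from $P$ to a path that begins $q,p$ and ends at $d$.

- If $q$ is not adjacent to $p'$, then $T$ is such a path.
- If $q$ is adjacent to $p'$, then the transposition $\sigma$ of $p$ and $q$ is an automorphism of $T$. Continue the sequence with
$$T=\sigma G_k,\ \sigma G_{k-1},\ \dots,\ \sigma G_0=\sigma P.$$
These graphs lie in $\mathcal G$ by anonymity, and $\sigma P$ is the required path.

Anonymity also lets us give each joining peer an unused identifier.

Let every present peer subscribe to one topic. On $P$, let $p$ produce and forward $m$, so that $q$ is the only holder. Perform the joins and leaves above, and then let $q$ forward. Its only neighbor is $p$, so $m$ is lost at $d$. The run is tidy. It refutes (2) by Lemma 7, and its extension by skips refutes (3). ∎

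### 4.4 Atomic broadcast and tightness

**Proof of Theorem 5.** For part 1, let $t=\mathrm{tp}(m)$. During the flight the following invariant holds: if a peer has seen $m$, then all its neighbors in $S(t)$ know $m$.

It holds at production, when no peer has seen $m$. A forward establishes it for the forwarder. Leaves preserve it. So do joins, because a newcomer has not seen $m$ and, by hypothesis, is not in $S(t)$. No other step affects it.

Let $p$ make the last forward. Afterwards, every peer that knows $m$ has seen it. By (C), each subscriber is reached from $p$ by a path through subscribers, so the invariant shows that each subscriber has seen $m$. The origin has seen it as well.

Conversely, any other peer that has seen $m$ received it as a subscriber, and is still one. So the peers that have seen $m$ are exactly $\mathrm{aud}(m)$. The precondition of `broadcast`$(m)$ holds before the step: $\mathrm{f2b}$ hides $m$ while it is in flight, the origin is present, and pubs never changes.

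For part 2, relate each reachable $s$ to $\mathrm{f2b}(s)$. A step that ends a flight maps to `broadcast` by part 1, and every other step maps to `skip`. In the other direction, `skip` is matched by `skip`.

Suppose `broadcast`$(m)$ is enabled in $\mathrm{f2b}(s)$. Either $m$ is in flight in $s$, or no peer knows it and we produce it. Now forward $m$ repeatedly. Each holder is the origin or a subscriber, so (C) holds. In reachable states no holder has already seen $m$, so each forward enlarges the set of peers that have seen it. The flight therefore ends after finitely many steps. Only the last of these changes $\mathrm{f2b}$, and by part 1 it has the effect of `broadcast`$(m)$. ∎

**Proof of Theorem 6.** Call the interval from a join of a peer to its next leave, or to the end of the run, a *session*. The helpers are a hub $c$, a peer $z$, and one peer $r_\sigma$ for each session $\sigma$. They have unused identifiers, form a star with center $c$, and subscribe to every topic in the run.

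Copy each churn step, attaching the peer of session $\sigma$ as a leaf to $r_\sigma$. The link graph is always a tree, and (C) always holds. The original peers will forward each message as soon as they hold it, so their leaves are enabled.

To copy `publish`$(m)$, let the origin produce $m$. This is enabled because $m$ has not been published before. Then let the origin, its helper and $c$ forward $m$, in that order. Now $z$ and all the other $r_\sigma$ hold $m$. If $m$ is never delivered, do nothing more with it.

Otherwise, let the later step be `deliver`$(m,R)$. For each session $\sigma$ other than the one that published $m$, choose when $r_\sigma$ forwards $m$ as follows.

- If $\sigma$ is not in progress at delivery, then $r_\sigma$ forwards just before delivery, when its leaf is absent.
- If $\sigma$ is in progress and its peer is in $R$, then that peer is in $\mathrm{may}(m)$. So it subscribes to $\mathrm{tp}(m)$ in some state of both the window and the session. Let $r_\sigma$ forward in that state.
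- If $\sigma$ is in progress and its peer is not in $R$, then that peer is not in $\mathrm{must}(m)$. So in some state of the window, either $\sigma$ has not begun or its peer does not subscribe. Let $r_\sigma$ forward in that state.

To copy `deliver`$(m,R)$, let $z$ forward last. If the publishing session is still in progress, its peer knows $m$ and belongs to $\mathrm{must}(m)\subseteq R$. So the original peers that have seen $m$ are exactly those in $R$.

Since $z$ holds $m$ for the whole window, none of the intermediate forwards changes the label. Forwards of different messages do not interfere with one another. ∎

## 5 Related Work

The closest work is that of Kumar and Manolios [10]. We take from it the models, the commitment map, the form of the proof obligations, and the static question answered by Theorem 5. The underlying theory of refinement is due to Manolios [11]. Their result is machine-checked and ours is not. Jeltsch and Díaz [8] proved in Isabelle that flooding and direct broadcast are weakly bisimilar up to message loss, for a particular static network.

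Bounding the recipients of a message by the peers present throughout an interval, and by those present at some point in it, is an established idea. It appears in the validity conditions of Bawa et al. [3] for queries in dynamic networks. Baldoni et al. [1] similarly tie pubsub delivery to subscriptions that last long enough. Windownet expresses this idea as an extension of Broadcastnet. The argument that a message advances along a decreasing distance is familiar from greedy routing, as in Chord [13]. What we add is the converse for flooding under churn, and the two classifications.

Dissemination in changing graphs has been studied under other assumptions. Kuhn, Lynch and Oshman [9] consider synchronous networks on a fixed set of nodes that may transmit in every round. Becchetti et al. [4] analyze flooding in random graphs with node churn. Hussak and Trehan [6] study the termination of flooding without memory. In our setting a peer forwards each message only once while it is present, and both the schedule and the churn are adversarial.

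The graph classes are classical. Howorka [5] introduced distance-hereditary graphs, and Bandelt and Mulder [2] characterized them by excluding the house, holes, the domino and the gem. Jamison and Olariu [7] characterized HHD-free graphs by elimination orderings. Morgana and Mulder [12] characterized them by a betweenness property of induced paths, to which the last assertion of Lemma 9 is essentially due. We know of no earlier work that identifies these classes as the boundaries of correctness for flooding.

## 6 Conclusions and Future Work

We replaced the unconstrained partial broadcast of [10] by a specification that guarantees delivery to continuing subscribers. Under the assumptions of Section 2.3, Floodsub meets this specification despite unbounded churn exactly on the HHD-free fixed graphs, and exactly on the distance-hereditary anonymous policies. For a general policy, potentials characterize eventual delivery. We do not claim that they are necessary for refinement alone in that generality, since the run constructed in Theorem 2 may keep its message in flight forever.

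Any overlay that contains a hole falls outside both classes. A delivery guarantee for such an overlay therefore needs a further assumption, such as a bound on churn, or a change to the protocol, such as retransmission. Extending Theorem 1 to the message caches of Gossipsub is a natural next step. Another is to mechanize the proofs in ACL2s, where the invariants (I1) and (I2) concern only a state and its successor.
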